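# Projected Perturbations in SF Reinforce: A Sharp Cooling Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** SF Reinforce estimates a policy gradient from one episode run at a randomly perturbed parameter. When policies are defined only on a compact convex set, that parameter has to be projected onto the set before the episode is run. We ask whether this projection is harmless. On a rectangle it is. In general the answer depends on $\tau_n=a_n/\delta_n^3$, where $a_n$ is the step size and $\delta_n$ the perturbation size. If $\tau_n\log n\to\infty$ and no policy has an identically zero return, the iterates follow the projected gradient flow on every polytope, and tabular policies converge to optimality. If $\tau_n\log n$ is bounded, the tabular algorithm can converge to a suboptimal action with probability arbitrarily close to one, even from the uniform policy. The failing range contains the customary gain sequences. On arbitrary convex bodies we show that $\tau_n\to\infty$ suffices.

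## I. Introduction

The smoothed functional (SF) Reinforce algorithm of Bhatnagar [6] replaces the likelihood ratio gradient of Reinforce [17] by one return observed at a Gaussian perturbation of the policy parameter. Variance-reduced versions appear in [7]. A projection $\Gamma$ keeps the parameter in a compact convex set $C$, and only the policies in $C$ are assumed to terminate. Accordingly, [6] first specifies that episodes are run at $\Gamma(\theta+\delta\Delta)$. The rest of that paper works with $\theta+\delta\Delta$, and $C$ is taken to be a rectangle for convenience. We study what happens when the inner projection is kept and $C$ has another shape. Both issues arise for tabular policies, where $C$ is a product of simplices and points outside $C$ are not policies.

Convergence theorems for random search with feasible measurements usually avoid this projection. Sadegh [15] and Flaxman, Kalai and McMahan [10] shrink the feasible set. Zrnic and Mazumdar [18] use Dirichlet perturbations on the simplex. Projected trial points have been analysed for deterministic direct search, with a distance penalty [11] or a smooth boundary [13], and Arnold [1] studied a repair step for an evolution strategy with one linear constraint. We know of no earlier result that decides when an SF method with projected perturbations is consistent on a set with corners.

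Within distance of order $\delta$ from the boundary, the projection multiplies the gradient by the expected Jacobian of $\Gamma$. This error does not vanish as $\delta\to0$. It is classical that a scaled gradient step followed by a Euclidean projection can have false fixed points [3], and we find them at acute corners. The noise of the estimator may or may not remove them. Informally, it has variance $a/\delta^2$ per unit of ODE time and must cross a barrier of order $\delta$, so $a/\delta^3$ acts as a temperature.

We prove that the dividing line is the order $1/\log n$ for this temperature. Such rates are familiar from simulated annealing [12], and Maryak and Chin [14] used the intrinsic noise of simultaneous perturbation (SPSA) to cross barriers of the objective. Our barriers are created by the estimator and occur even for linear objectives. For admissible gains $a_n=n^{-\alpha}$ and $\delta_n=n^{-\gamma}$, the tabular algorithm solves all nondegenerate problems exactly when $3\gamma\ge\alpha$. This excludes the customary SPSA exponents $(1,1/6)$ and $(0.602,0.101)$ of [16]. For $a_n=1/n$, the borderline is $\delta_n=(n^{-1}\log n)^{1/3}$.

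## II. The Basic MDP Setting

### A. The Episodic Problem

Consider a stochastic shortest path problem with finitely many states and actions and initial distribution $\nu$. Let $C\subset\mathbb R^d$ be a convex body, that is, a compact convex set with nonempty interior. Write $\Gamma$ for the Euclidean projection onto $C$ and $N_C(x)$ for the normal cone at $x$.

**Assumption 1.** Each $\theta\in C$ defines a proper stationary randomized policy. Its action probabilities are restrictions to $C$ of $C^2$ functions of $\theta$.

Let $G$ be the total cost of an episode and $F(\theta)=E_\theta G$. The value function solves a nonsingular linear system with $C^2$ coefficients, so $\nabla F$ is Lipschitz on $C$. By compactness, episode lengths have uniformly geometric tails, so $\sup_C E_\theta|G|^r<\infty$ for all $r\ge1$. Theorems 1 and 2 use the MDP only through these two facts.

Call the problem *nondegenerate* if $\inf_C E_\theta G^2>0$. Positive costs suffice for this.

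### B. The Projected ODE and Tabular Policies

The projected gradient ODE of [6] can be written as
$$\dot x\in-\nabla F(x)-N_C(x)\quad\text{for a.e. }t.\tag{1}$$
It has a unique Lipschitz solution from each point of $C$, depending continuously on that point, and $\frac{d}{dt}F(x)=-|\dot x|^2$ almost everywhere [8]. Its equilibria form the Karush–Kuhn–Tucker (KKT) set $\mathcal S=\{x:-\nabla F(x)\in N_C(x)\}$.

In a *tabular problem*, $\theta$ lists the action probabilities, $C$ is the product of the simplices, and $\nu$ is positive on all nonterminal states. We identify the affine hull of $C$ isometrically with $\mathbb R^d$. By the policy gradient theorem, the block of $\nabla F$ at state $s$ is the zero-sum part of $\mu_\theta(s)Q_\theta(s,\cdot)$, where $\mu_\theta(s)\ge\nu(s)$ is the expected number of visits. A KKT policy is therefore greedy for its own $Q$-function. Its value solves the Bellman equation, so it is optimal [4], [5].

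## III. The SF Reinforce Algorithm with Projected Perturbations

At step $n$, draw a fresh $\Delta_n\sim N(0,\mathrm{Id})$, run one episode at $\Gamma(\theta_n+\delta_n\Delta_n)$, and observe its cost $G_n$. Then set
$$\theta_{n+1}=\Gamma\Big(\theta_n-\frac{a_n}{\delta_n}\Delta_nG_n\Big).\tag{2}$$

**Assumption 2.** We have $a_n\asymp n^{-\alpha}$, and $\delta_n>0$ is regularly varying with index $-\gamma$, where $\alpha\le1$ and $0<\gamma<\alpha-\frac12$.

This implies the conditions $\sum a_n=\infty$ and $\sum(a_n/\delta_n)^2<\infty$ of [6]. Both assumptions are in force throughout. Put
$$\kappa_n=a_n/\delta_n^2,\qquad \tau_n=\kappa_n/\delta_n,\qquad t_n=\sum_{j<n}a_j.$$

Let $\bar\theta$ be the piecewise linear path with $\bar\theta(t_n)=\theta_n$. A *limit path* is a uniform limit on $[0,1]$ of shifts $\bar\theta(s_k+\cdot)$ with $s_k\to\infty$. We say that the algorithm *tracks the ODE* if, almost surely, every such sequence of shifts has a convergent subsequence and every limit path solves (1).

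In that case $\bar\theta$ is a precompact asymptotic pseudotrajectory of (1). The limit set of such a path consists of equilibria whenever there is a strict Lyapunov function whose set of equilibrium values has empty interior [2, Theorem 5.7 and Proposition 6.4]. Thus tracking gives $\theta_n\to\mathcal S$ almost surely if $F(\mathcal S)$ has empty interior. For tabular problems it gives $F(\theta_n)\to\min_C F$.

## IV. Convergence Analysis

Write $E_n$ for expectation given the history $\mathcal F_n$ before step $n$. Fix $0<\epsilon<\min(\gamma,\alpha-\gamma-\frac12)$ and define
$$W_n=-\frac{a_n}{\delta_n}\Delta_nG_n\,1\{|\Delta_nG_n|\le n^\epsilon\},\qquad b_n=\frac{n^\epsilon a_n}{\delta_n}.$$
Then $|W_n|\le b_n$. Each of $\kappa_n$, $b_n/\delta_n$, $b_n/\kappa_n$ and $\sum_{j\ge n}b_j^2$ is $O(n^{-c})$ for some $c>0$.

The map $\Gamma$ is 1-Lipschitz and is the gradient of a convex function. Its Jacobian thus exists almost everywhere, is symmetric, and satisfies $0\preceq D\Gamma\preceq\mathrm{Id}$. For standard Gaussian $\Delta$, set
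$$A_\delta(x)=E[D\Gamma(x+\delta\Delta)],\qquad A_n=A_{\delta_n}(\theta_n).$$

**Lemma 1.** The conditional probabilities of truncation have a summable deterministic bound. Hence $\theta_{n+1}=\Gamma(\theta_n+W_n)$ for all large $n$, almost surely. Uniformly in $\theta_n$,
$$E_nW_n=-a_n\big(A_n\nabla F(\theta_n)+O(\delta_n)\big),\qquad E_n|W_n|^2\le d\,a_n\kappa_n\sup_C E_\theta G^2.$$
For a nondegenerate problem, $E_n[W_nW_n^T]\succeq c\,a_n\kappa_n\mathrm{Id}$ for some $c>0$ and all large $n$.

*Proof.* All conditional moments of $\Delta_nG_n$ are uniformly bounded. So the probability of truncation, and its effect on the first two moments, are smaller than any power of $1/n$. Next,
$$F(\Gamma(x+\delta\Delta))=F(x)+\langle\nabla F(x),\Gamma(x+\delta\Delta)-x\rangle+O(\delta^2|\Delta|^2).$$
Multiplying by $\Delta/\delta$ and using Gaussian integration by parts gives the mean. The second moment bounds follow by conditioning on $\Delta_n$, since $(a_n/\delta_n)^2=a_n\kappa_n$. ∎

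Let $\mathcal T_N=\{n\ge N:t_n\le t_N+2\}$. On this window $n=O(N)$, so $\delta_n\asymp\delta_N$ and $\kappa_n\asymp\kappa_N$. For $U:C\to\mathbb R$, write
$$\mathcal D_nU=E_nU(\Gamma(\theta_n+W_n))-U(\theta_n).$$

**Lemma 2.** Let $U_N$ be deterministic functions on $C$ with Lipschitz constants at most $N^{o(1)}$. Almost surely, as $N\to\infty$ and uniformly over $k\le l$ in $\mathcal T_N$,
$$U_N(\theta_l)-U_N(\theta_k)=\sum_{n=k}^{l-1}\mathcal D_nU_N+o(1).$$

*Proof.* After the last truncation, the error is a sum of martingale differences bounded by $N^{o(1)}b_n$. The squares of these bounds sum to $O(N^{-c})$ for some $c>0$. Apply the maximal Azuma inequality and the Borel–Cantelli lemma. ∎

**Lemma 3.** Almost surely, uniformly over $z\in C$ and $k\le l$ in $\mathcal T_N$,
$$|\theta_l-z|^2\le|\theta_k-z|^2-2\sum_{n=k}^{l-1}a_n\langle A_n\nabla F(\theta_n),\theta_n-z\rangle+o(1).\tag{3}$$
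Moreover, every sequence of shifts has a convergent subsequence, and limit paths are Lipschitz.

*Proof.* Nonexpansiveness gives $\mathcal D_n|\cdot-z|^2\le2\langle E_nW_n,\theta_n-z\rangle+E_n|W_n|^2$. Lemmas 1 and 2 yield (3) for a countable dense set of $z$. The terms of (3) are uniformly Lipschitz in $z$, which gives uniformity.

Now take $z=\theta_k$ and $R=\max_{k\le n\le l}|\theta_n-\theta_k|$. Then $R^2\le O(t_l-t_k)R+o(1)$, so $R\le O(t_l-t_k)+o(1)$. The Arzelà–Ascoli theorem completes the proof. ∎

### A. General Convex Bodies

At high temperature the iterates spend a negligible fraction of their time where $A_n$ differs from the identity.

**Theorem 1.** If the problem is nondegenerate and $\tau_n\to\infty$, the algorithm tracks the ODE on every convex body $C$.

*Proof.* Let $\ell=\sqrt{\delta_N\kappa_N}$, so that $\delta_N\ll\ell\ll\kappa_N$. The function
$$d_C(x)=\max_{|u|=1}\Big(\langle u,x\rangle-\max_{z\in C}\langle u,z\rangle\Big)$$
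is 1-Lipschitz and equals $-\operatorname{dist}(x,\partial C)$ on $C$. Let $\psi(t)=\ell\log(1+e^{t/\ell})$. It is convex, $0<\psi'<1$, and $\psi''\ge1/(10\ell)$ on $[-2\ell,2\ell]$. Choose a ball in $C$ with centre $z_0$ and radius $r$, and put
$$U_N(x)=\psi(d_C(x))-|x-z_0|^2/(2r).$$

For $e=y-\Gamma(y)$ we have $\langle e,\Gamma(y)-z_0\rangle\ge r|e|$. Hence $|y-z_0|^2\ge|\Gamma(y)-z_0|^2+2r|e|$, and so $U_N(\Gamma(y))\ge U_N(y)$.

If $u$ attains the maximum in $d_C(\theta_n)$, then $d_C(\theta_n+W_n)\ge d_C(\theta_n)+\langle u,W_n\rangle$. Since $|W_n|\le\ell$, Taylor's formula and Lemma 1 give, for $n\in\mathcal T_N$,
$$\mathcal D_nU_N\ge-O(a_n)+c\,a_n\frac{\kappa_N}{\ell}\,1\{\operatorname{dist}(\theta_n,\partial C)\le\ell\}.$$
The $U_N$ are uniformly bounded and uniformly Lipschitz on $C$. By Lemma 2, almost surely,
$$\sum_{n\in\mathcal T_N}a_n1\{\operatorname{dist}(\theta_n,\partial C)\le\ell\}\to0.$$

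At all other indices, $\|A_n-\mathrm{Id}\|\le P(\delta_n|\Delta|>\ell)\to0$. We may therefore replace $A_n$ by $\mathrm{Id}$ in (3). Passing to a limit path and differentiating gives $\langle\dot x+\nabla F(x),x-z\rangle\le0$ for all $z\in C$, at almost every time. This is (1). ∎

### B. Polytopes

When $\tau_n\to0$, the iterates can spend most of their time in the biased layer, and a different argument is needed. Let $C$ be a polytope with unit outer facet normals $u_i$, and let $I(x)$ be the set of constraints active at $x$. For a set $I$ of constraints, let $P_I$ be the orthogonal projector onto $L_I=\bigcap_{i\in I}u_i^\perp$, and let $P_I^\perp=\mathrm{Id}-P_I$. Then
$$D\Gamma(y)=P_{I(\Gamma(y))}\ \text{ a.e.},\qquad |P_I^\perp y|=O\big(\max_{i\in I}|\langle u_i,y\rangle|\big).\tag{4}$$
The *face of $x$* is the smallest face containing $x$. Call $x$ *bad* if
$$q(x):=-P_{I(x)}^\perp\nabla F(x)\notin N_C(x).$$

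**Lemma 4.** Suppose that for each bad point $x_0$ there are an open ball $B$ around $x_0$, a constant $c>0$, and functions $U_N$ as in Lemma 2, such that:

1. $U_N$ converges uniformly on $C$ to a function $U$ that vanishes on the face of $x_0$;
2. $\mathcal D_nU_N\ge ca_n$ whenever $N$ is large, $n\in\mathcal T_N$ and $\theta_n\in B$.

Then the algorithm tracks the ODE.

*Proof.* Cover the bad points of each relatively open face by countably many such balls, centred in that open face. Almost surely, Lemma 2 holds for all the associated sequences. If a limit path lies in one of these balls during $[s,t]$, then $U(x(t))-U(x(s))\ge c(t-s)$. Each visit to the ball therefore meets the corresponding face at most once. So a limit path is bad at only countably many times.

Consider any other $t\in(0,1)$ at which the path is differentiable, and put $x=x(t)$ and $I=I(x)$. Each active constraint is maximal along the path at time $t$, so $\dot x\in L_I$.

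If $z$ lies in the face of $x$ and $\theta_n$ is near $x$, then (4) gives $A_n(x-z)=x-z+o(1)$. Passing to the limit in (3) and differentiating at $t$ yields $\langle\dot x+\nabla F(x),x-z\rangle\le0$. The vectors $x-z$ fill a neighbourhood of zero in $L_I$. Hence
$$\dot x=-P_I\nabla F(x)=-\nabla F(x)-q(x).$$
Since $q(x)\in N_C(x)$, this is (1). ∎

We now construct the functions $U_N$. We glue functions attached to the faces, in the spirit of the Lyapunov constructions for random walks in orthants [9]. We then compose with a scale function, as for a one-dimensional diffusion.

Fix a bad point and translate it to the origin. Write $I_0=I(0)$, $q=q(0)$ and $h(y)=\langle q,y\rangle$. Let $K$ be the tangent cone at the origin and $\Pi_K$ the projection onto it. Near the origin, $\Gamma=\Pi_K$ and only constraints in $I_0$ can be active. Note that
$$q\perp L_{I_0},\qquad \nabla F(0)+q\in L_{I_0}.\tag{5}$$

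**Lemma 5.** Let $\ell=\ell_N\to0$ with $\delta_N/\ell\to0$. There are a ball $B$ around the origin, constants $c,R>0$, and uniformly Lipschitz functions $Y_N=\max(h/2,2h)+O(\ell)$ on $C$ with the following property. For large $N$ and each $y\in B\cap C$, there is a vector $v$ with $c\le|v|\le1/c$ such that
$$Y_N(\Gamma(y+W))\ge Y_N(y)+\langle v,W\rangle-|W|^2/\ell\qquad\text{for }|W|\le\ell,\tag{6}$$
and, if $|Y_N(y)|>R\ell$,
$$\langle v,-A_{\delta_n}(y)\nabla F(y)\rangle\ge c\qquad\text{for }n\in\mathcal T_N.\tag{7}$$

*Proof. Step 1: a function that detects all nearby constraints.* Choose $\eta>0$ such that $|P_Iq|^2\ge3\eta$ for every $I\subset I_0$ with $P_Iq\ne0$. For a constant $\Lambda\ge1$ to be fixed, set $r_I=\Lambda^{|I|}\ell$ and
$$H_I(y)=\langle q,P_Iy\rangle+\eta r_I-\frac{|P_I^\perp y|^2}{2r_I},\qquad H=\max_{I\subset I_0}H_I.$$
With $z=P_I^\perp y$,
$$H_I(y)-h(y)=-\langle q,z\rangle+\eta r_I-\frac{|z|^2}{2r_I}\le\Big(\eta+\frac{|q|^2}2\Big)r_I.\tag{8}$$
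Let $I$ be a maximizer at $y$. Since $H_I(y)\ge H_\emptyset(y)\ge h(y)$, (8) gives
$$\langle q,z\rangle\le\eta r_I,\qquad |z|=O(r_I),\tag{9}$$
with a constant independent of $\Lambda$.

We claim that, for large $\Lambda$, the set $I$ contains every $i\in I_0$ with $|\langle u_i,y\rangle|\le\ell$. Otherwise let $I'=I\cup\{i\}$. By (4) and (9), $|P_{I'}^\perp y|=O(r_I)$. Hence $H_{I'}(y)-h(y)\ge(\eta\Lambda-O(1))r_I$, again with a constant independent of $\Lambda$. For large $\Lambda$ this exceeds the bound in (8), contradicting maximality. Fix such a $\Lambda$.

Now $H=h+O(\ell)$. The gradient of a maximizing piece,
$$v=P_Iq-z/r_I,$$
is bounded by (9). Thus $H$ is Lipschitz, uniformly in $N$.

*Step 2: the effect of the two projections on $H$.* Let $y\in B\cap C$, with $B$ small, and let $y'=y+W$ with $|W|\le\ell$. The point $\Gamma(y')$ is within $\ell$ of $y$, so its active constraints belong to $I$. Hence $e=y'-\Gamma(y')$ satisfies $P_Ie=0$. Also $\langle e,\Gamma(y')\rangle=0$, because $K$ is a cone. It follows that $P_I\Gamma(y')=P_Iy'$ and $|P_I^\perp\Gamma(y')|\le|P_I^\perp y'|$. Therefore
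$$H(\Gamma(y'))\ge H_I(y')\ge H(y)+\langle v,W\rangle-|W|^2/(2\ell).\tag{10}$$

Next let $J=I(\Gamma(y+\delta_n\Delta))$. If $\delta_n|\Delta|\le\ell$, then $J\subset I$, and for $j\in J$,
$$|\langle u_j,v\rangle|=|\langle u_j,y\rangle|/r_I\le\delta_n|\Delta|/\ell.$$
By (4), $|P_J^\perp v|=O(\delta_n|\Delta|/\ell)$. The same bound holds when $\delta_n|\Delta|>\ell$, since $v$ is bounded. Taking expectations gives $A_{\delta_n}(y)v=v+o(1)$.

If $P_Iq=0$, then $h(y)=\langle q,z\rangle$, so $|h(y)|\le R_0\ell$ for a constant $R_0$. Consequently, when $|h(y)|>R_0\ell$, (9) gives
$$\langle v,q\rangle\ge|P_Iq|^2-\eta\ge2\eta.$$
Since $v\perp L_{I_0}$, (5) gives $\langle v,-\nabla F(0)\rangle=\langle v,q\rangle$. After shrinking $B$ and using the symmetry of $A_\delta$, we obtain, for large $N$,
$$|v|\ge2\eta/|q|\quad\text{and}\quad\langle v,-A_{\delta_n}(y)\nabla F(y)\rangle\ge\eta\qquad\text{if }|h(y)|>R_0\ell.\tag{11}$$

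*Step 3: the remaining slab.* Where $|h|\le R_0\ell$ we use the Moreau envelope
$$\tilde H(y)=\max_{x\in K}\big\{h(x)-|x-y|^2/(2\ell)\big\}.$$
The maximizer is $x^*=\Pi_K(y+\ell q)$, and the gradient is $\tilde v=(x^*-y)/\ell$. On $K$ we have $\tilde H=h+O(\ell)$ and $|\tilde v|\le|q|$.

Because the origin is bad, there is a unit vector $w\in K$ with $\langle q,w\rangle>0$. Since $q-\tilde v$ lies in the polar cone of $K$,
$$|\tilde v|\ge\langle\tilde v,w\rangle\ge\langle q,w\rangle>0.$$
Also $|x^*-\Pi_Ky'|\le|x^*-y'|$. Using $x^*$ as a competitor at $\Pi_Ky'$ shows that the outer inequality of (10) holds for $\tilde H$ and $\tilde v$.

*Step 4: gluing.* Put
$$Y_N=\max\big(H/2-R_1\ell,\ \tilde H,\ 2H-R_1\ell\big)=\max(h/2,2h)+O(\ell).$$
For a large constant $R_1$, the middle term is the only maximizer where $|h|\le R_0\ell$. Conversely, $\max(h/2,2h)-h\ge|h|/2$. So the middle term can be a maximizer only where $h=O(\ell)$, and hence only where $|Y_N|\le R\ell$ for a constant $R$. Choose the vector $v/2$, $\tilde v$ or $2v$ according to the maximizing term. Then (10), (11) and Step 3 give all the assertions. ∎

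**Theorem 2.** The algorithm tracks the ODE in each of the following cases.

(a) $C$ is a polytope, the problem is nondegenerate, and $\tau_n\log n\to\infty$.

(b) $C$ is a rectangle in $\mathbb R^d$, or a plane polygon with no acute angle.

*Proof.* We verify the hypotheses of Lemma 4 at a bad point, placed at the origin.

(a) Write $\kappa=\kappa_N$ and take $\ell=\sqrt{(\delta_N+\kappa)\kappa\log N}$. The hypothesis on $\tau_n$ gives
$$\delta_N+\kappa\ll\ell\ll\kappa\log N.\tag{12}$$
Let $n\in\mathcal T_N$ and $\theta_n\in B$, and take $v$ from Lemma 5 at $\theta_n$. Put
$$Y=Y_N(\theta_n),\qquad X=\langle v,W_n\rangle-|W_n|^2/\ell.$$
We have $|W_n|^2/\ell=o(|W_n|)$ and $E_n|W_n|^2/\ell=o(a_n)$. Lemmas 1 and 5 therefore give
$$|X|=o(\kappa),\qquad E_nX^2\asymp a_n\kappa,\qquad E_nX\ge-O(a_n),$$
and $E_nX\ge ca_n/2$ if $|Y|>R\ell$.

Let $\ell'=(R+1)\ell$, and let $\lambda$ be a large constant. Define a $C^1$ function $f$, with Lipschitz derivative, by $f(t)=t$ for $t\le-\ell'$ and
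$$\frac{f''(t)}{f'(t)}=\begin{cases}\lambda/\kappa,&|t|<\ell',\\-1/(\lambda\kappa),&\ell'<t<(1+2\lambda^2)\ell',\\0,&t>(1+2\lambda^2)\ell'.\end{cases}$$
Then $f'=1$ outside an interval of length $O(\ell)$. By (12),
$$1\le f'\le e^{2\lambda\ell'/\kappa}=N^{o(1)},\qquad \sup_t|f(t)-t|\le\ell N^{o(1)}\to0.$$
Thus $U_N=f\circ Y_N$ has Lipschitz constant at most $N^{o(1)}$. It converges uniformly to $\max(h/2,2h)$, which vanishes on the face of the origin.

Since $|X|=o(\kappa)$, the derivative $f'$ changes by a factor of at most two between $Y$ and $Y+X$. Taylor's formula gives
$$\frac{f(Y+X)-f(Y)}{f'(Y)}\ge\begin{cases}X+\lambda X^2/(4\kappa),&|Y|\le R\ell,\\X-X^2/(\lambda\kappa),&|Y|>R\ell.\end{cases}$$
For a sufficiently large $\lambda$, independent of $N$, both right-hand sides have conditional mean at least $ca_n/4$ in their respective cases. By (6) and $f'\ge1$, we conclude that $\mathcal D_nU_N\ge ca_n/4$.

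(b) Let $w=\Pi_Kq$ and $U_N(y)=\langle w,y\rangle$. Then $w\ne0$ and $w\perp L_{I_0}$. Since $w\in K$, projection onto $K$ does not decrease $U_N$. We claim that
$$\langle w,P_Jq\rangle\ge0\qquad\text{for all }J\subset I_0.$$

For a rectangle, both vectors are obtained from $q$ by setting some coordinates to zero, so the claim holds. For a polygon it is clear if $w=q$. Otherwise the origin is a vertex and $w$ lies along one edge. The only nontrivial $P_J$ is then the projector onto the unit direction $w_2$ of the other edge. The angle condition gives $\langle q,w_2\rangle\le\langle w,w_2\rangle\le0$, which proves the claim.

For $y\in C$ near the origin, $D\Gamma(y+\delta_n\Delta)=\mathrm{Id}$ with probability at least $P(\Delta\in K)-o(1)$. Since $\langle w,q\rangle=|w|^2$, (4), (5) and Lemma 1 give $\mathcal D_nU_N\ge\frac12P(\Delta\in K)|w|^2a_n$ on a small ball. ∎

## V. Non-Convergence Below the Threshold

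Let $C=C_1\times C_2$, where $C_1$ is a polytope and the second factor may be absent. A prime denotes the first component. The projection acts on each factor separately, so $A_n$ is block diagonal. Fix a vertex $x_0$ of $C_1$, with tangent cone $K$, and put $y_n=\theta_n'-x_0$.

Below, *with high probability* means with conditional probability, given $\mathcal F_N$, that tends to one uniformly as $N\to\infty$. Given $c,\rho>0$, call the index $n$ *good* if
$$|y_n|\ge\frac{\rho\delta_n}8,\qquad\langle E_nW_n',y_n\rangle\le-3ca_n|y_n|,\qquad E_n|W_n|^2\le\frac{c\rho\,a_n\delta_n}{25\log n}.\tag{13}$$

**Lemma 6.** With high probability, no truncation occurs from index $N$ onwards, and
$$|y_l|\le|y_k|-c(t_l-t_k)+\rho\delta_l/4\tag{14}$$
whenever $N\le k<l$ and all of $k,\dots,l-1$ are good.

*Proof.* The assertion on truncation follows from Lemma 1. Let $D_n=|y_n+W_n'|-|y_n|$. Without truncation, $|y_{n+1}|\le|y_n|+D_n$. For large good $n$,
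$$E_nD_n\le\frac{\langle E_nW_n',y_n\rangle}{|y_n|}+\frac{E_n|W_n|^2}{2|y_n|}\le-2ca_n.$$
Put $\xi_n=(D_n-E_nD_n)1\{n\text{ good}\}$. It suffices to show that, with high probability,
$$\sum_{n=k}^{l-1}\xi_n\le c(t_l-t_k)+\rho\delta_l/4\qquad\text{for all }N\le k<l.\tag{15}$$

For $l>2k$, the difference $t_l-t_k$ is bounded below by a positive constant. Doob's inequality handles all these pairs together, since $\sum_{n\ge N}b_n^2\to0$.

For $l\le2k$, take $\zeta=12\log l/(\rho\delta_l)$. For large $N$ and $k\le n<l$, regular variation gives $\delta_n\le2\delta_l$. Hence $\zeta|\xi_n|\le1$, and (13) gives $\zeta E_n\xi_n^2\le ca_n$. It follows that $E_ne^{\zeta\xi_n}\le e^{\zeta ca_n}$. By Markov's inequality, (15) fails for this pair with probability at most $e^{-\zeta\rho\delta_l/4}=l^{-3}$. The sum over all such pairs is $O(1/N)$. ∎

Let $A_K=E[D\Pi_K(\Delta')]$. Call $x_0$ *sticky* if
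$$\langle A_K\nabla'F(x_0,x''),y\rangle>0\qquad\text{for all }y\in K\setminus\{0\},\ x''\in C_2.$$

**Proposition 1.** Let $x_0$ be sticky. There are $\rho,\tau^*>0$, depending only on the problem, such that the following holds when $\limsup\tau_n\log n<\tau^*$. With high probability, if $|y_k|\le\rho\delta_k/4$ for some $k\ge N$, then $\theta_n'\to x_0$.

If $E_\theta G^2=O(|\theta'-x_0|)$, no condition on $\tau_n$ is needed.

*Proof.* Comparing Gaussian densities gives $\|A_\delta'(x)-A_\delta'(x_0)\|\le|x-x_0|/\delta$. Also $A_\delta'(x_0)\to A_K$ as $\delta\to0$. By compactness and Lemma 1, there are $c,\rho>0$ for which the second condition of (13) holds whenever $|y_n|\le\rho\delta_n$ and $n$ is large.

The third condition follows from Lemma 1 with $\tau^*=c\rho/(25d\sup_C E_\theta G^2)$. Under the alternative hypothesis, $E_n|W_n|^2=O(a_n\kappa_n\delta_n)$ when $|y_n|\le\rho\delta_n$, and the third condition follows from $\kappa_n\log n\to0$. In either case, all large $n$ with $\rho\delta_n/8\le|y_n|\le\rho\delta_n$ are good.

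Work on the event of Lemma 6. Suppose that $l$ is the first index after $k$ with $|y_l|>\rho\delta_l$. Replace $k$ by the last index before $l$ with $|y_k|\le\rho\delta_k/4$. Since $b_k=o(\delta_k)$, we have $|y_k|\ge\rho\delta_k/8$. So (14) applies and gives
$$3\rho\delta_l/4<\rho\delta_k/4-c(t_l-t_k).$$
If $l\le2k$, this contradicts $\delta_k\le2\delta_l$. If $l>2k$, the right-hand side is negative for large $N$. Thus $|y_l|\le\rho\delta_l$ for all later $l$. ∎

We next show that sticky vertices need not be KKT points.

**Polygons.** Consider a vertex of angle $\omega$ with unit edge directions $w_1,w_2$. The regions on which $\Pi_K$ is linear give
$$A_K=\frac{\omega}{2\pi}\mathrm{Id}+\frac14\big(w_1w_1^T+w_2w_2^T\big).$$
With $g_i=\langle\nabla'F,w_i\rangle$, stickiness means
$$\Big(1+\frac{2\omega}\pi\Big)g_i+g_j\cos\omega>0\qquad\text{for }\{i,j\}=\{1,2\}.\tag{16}$$
If $\omega<\pi/2$, this holds for $g_2>0$ and slightly negative $g_1$, although $w_1$ is then a feasible descent direction. Such a gradient arises from two terminating actions with positive costs and affine action probabilities. Together with Theorem 2(b), this shows that *on a polygon, tracking holds for all problems and all admissible gains if and only if no angle is acute.*

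**Three actions.** For a simplex of three actions, $\omega=\pi/3$, and (16) becomes
$$10g_1+3g_2>0,\qquad 3g_1+10g_2>0.\tag{17}$$
Take one state and three terminating actions with costs $(1,2,6)$. At the action of cost 2 we have $(g_1,g_2)\propto(-1,4)$, so this suboptimal action is sticky.

Subtracting its cost as a baseline gives the costs $(-1,0,4)$, and the last clause of Proposition 1 applies. The vertex then traps the algorithm under *every* admissible schedule. Nondegeneracy therefore cannot be dropped from Theorem 1 or Theorem 2(a).

The next theorem shows that the iterates need not start near a trap. Ordinary policy improvement can lead them into one.

**Theorem 3.** There are a nondegenerate tabular problem, with at most two decisions per episode and at most three actions per state, and a constant $\tau^*>0$ with the following property. If $\limsup\tau_n\log n<\tau^*$ and the algorithm starts from the uniform policy at index $N$, then
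$$P\Big(\liminf_{n\to\infty}F(\theta_n)\ge\min_CF+\tfrac12\Big)\to1\qquad\text{as }N\to\infty.$$

*Proof.* Take nonterminal states $0,1,\dots,M$ with $M=3000$. Let $\nu(0)=1/2$ and $\nu(j)=1/(2M)$ for $j\ge1$.

- At state 0, one action costs nothing and moves to a uniformly chosen state $j\ge1$. The other two actions terminate, with costs 2 and 6.
- At each state $j\ge1$, there are two terminating actions, with costs 1 and 5.

All returns lie in $[1,6]$, and the optimal value at state 0 is 1.

Let $C_1$ be the triangle at state 0, and let $x_0$ be the action of cost 2. Let $\bar V\in[1,5]$ be the average value of the states $1,\dots,M$. The edge derivatives are
$$(g_1,g_2)=\frac{(\bar V-2,\ 4)}{2\sqrt2}.$$
They satisfy (17) for every $\bar V\in[1,5]$, so $x_0$ is sticky. Take $\rho$ and $\tau^*$ from Proposition 1. Decrease $\tau^*$ so that the third condition of (13) also holds with $c=1/120$. It remains to show that, with high probability, $|y_k|\le\rho\delta_k/4$ for some $k$.

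*The second-stage policies move slowly.* Each state $j\ge1$ has a one-dimensional parameter. Its value has slope $2\sqrt2$ in that parameter, and $\mu_\theta(j)\le1/M$. By Lemma 1 and Doob's inequality, with high probability the partial sums of its increments are at most $120\cdot2\sqrt2/M+o(1)<0.12$ in absolute value while $t_n\le t_N+120$. These parameters start at the midpoints of segments of length $\sqrt2$, so their updates are not projected during this period. Initially $\bar V=3$. Hence $\bar V\ge5/2$ throughout the period, and $g_1,g_2\ge1/6$.

*The first-stage policy reaches the trap.* The edge opposite $x_0$ is at distance $\sqrt{3/2}>1$. Suppose that $|y_n|\le1$. With probability $1-o(1)$, the first block of $D\Gamma(\theta_n+\delta_n\Delta)$ is one of $\mathrm{Id}$, $w_1w_1^T$, $w_2w_2^T$ and $0$. During the period above, each of these matrices $P$ satisfies $\langle P\nabla'F,y_n\rangle\ge0$. The identity occurs with probability at least $1/6-o(1)$ and gives at least $|y_n|/6$. Therefore
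$$\langle E_nW_n',y_n\rangle\le-(1/36-o(1))a_n|y_n|,$$
which implies the second condition of (13) with $c=1/120$.

Initially $|y_N|=\sqrt{2/3}$. By induction and Lemma 6, until $|y_n|$ first falls below $\rho\delta_n/8$, all indices in the period are good and
$$|y_l|\le\sqrt{2/3}-(t_l-t_N)/120+\rho\delta_l/4\le1.$$
The middle expression becomes negative before the period ends. So $|y_k|<\rho\delta_k/8$ for some $k$, and Proposition 1 gives $\theta_n'\to x_0$. The value at state 0 then tends to 2 instead of 1, and $\nu(0)=1/2$ gives the stated gap. ∎

Combining the two directions gives the threshold.

**Theorem 4.** Let the gains satisfy Assumption 2.

(a) If $a_n\delta_n^{-3}\log n\to\infty$, then $F(\theta_n)\to\min_CF$ almost surely, for every nondegenerate tabular problem and every initial policy.

(b) If $a_n\delta_n^{-3}\log n$ is bounded, there is a nondegenerate tabular problem with one state and three actions on which, from every initial policy, $\theta_n$ converges to a suboptimal action with positive probability. There is also a two-stage problem on which the failure probability from the uniform policy tends to one as the starting index grows.

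*Proof.* Part (a) follows from Theorem 2(a) and the last paragraph of Section III.

For (b), multiplying all costs by a positive constant has the same effect on (2) as multiplying $a_n$ by that constant. By scaling the costs down, we may thus assume that $\limsup\tau_n\log n<\tau^*$. The second assertion is then Theorem 3.

For the first assertion, use the costs $(1,2,6)$ and their sticky vertex $x_0$. Returns are bounded below by a positive constant. Hence $\theta_N=x_0$ whenever $-\Delta_{N-1}$ is sufficiently long and lies in a fixed narrow cone around an interior direction of $N_C(x_0)$. This event has positive probability. Choose $N$ large and apply Proposition 1. ∎

## VI. Conclusions

Projecting the perturbed parameter preserves the limiting ODE of SF Reinforce on the rectangles considered in [6]. On other sets it can create stable suboptimal vertices. For nondegenerate problems on polytopes, the noise of the estimator removes these traps when $a_n/\delta_n^3\gg1/\log n$, and this order cannot be improved. Smaller steps or an accurate baseline can therefore turn a convergent algorithm into an inconsistent one.

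For convex bodies that are not polytopes, we have proved tracking only under the stronger condition $a_n/\delta_n^3\to\infty$. Whether the logarithmic condition suffices there remains open.

## References

[1] D. V. Arnold. Analysis of a repair mechanism for the $(1,\lambda)$-ES applied to a simple constrained problem. *GECCO*, 2011.

[2] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, LNM 1709, 1–68, 1999.

[3] D. P. Bertsekas. Projected Newton methods for optimization problems with simple constraints. *SIAM J. Control Optim.*, 20:221–246, 1982.

[4] D. P. Bertsekas. *Dynamic Programming and Optimal Control, Vol. II*. Athena Scientific, 2012.

[5] J. Bhandari and D. Russo. Global optimality guarantees for policy gradient methods. arXiv:1906.01786, 2019.

[6] S. Bhatnagar. The Reinforce policy gradient algorithm revisited. arXiv:2310.05000, 2023.

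[7] S. Bhatnagar and Deepak H R. Variance reduced smoothed functional REINFORCE policy gradient algorithms. *Transactions on Machine Learning Research*, 2025.

[8] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[9] G. Fayolle, V. A. Malyshev and M. V. Menshikov. *Topics in the Constructive Theory of Countable Markov Chains*. Cambridge University Press, 1995.

[10] A. D. Flaxman, A. T. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.

[11] G. Galvan, M. Sciandrone and S. Lucidi. A parameter-free unconstrained reformulation for nonsmooth problems with convex constraints. *Comput. Optim. Appl.*, 80, 2021.

[12] B. Hajek. Cooling schedules for optimal annealing. *Math. Oper. Res.*, 13:311–329, 1988.

[13] X. Jia, M. Lapucci and P. Mansueto. Projection-based curve pattern search for black-box optimization over smooth convex sets. arXiv:2503.20616, 2025.

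[14] J. L. Maryak and D. C. Chin. Global random optimization by simultaneous perturbation stochastic approximation. *IEEE Trans. Automat. Control*, 53:780–783, 2008.

[15] P. Sadegh. Constrained optimization via stochastic approximation with a simultaneous perturbation gradient approximation. *Automatica*, 33:889–892, 1997.

[16] J. C. Spall. Implementation of the simultaneous perturbation algorithm for stochastic optimization. *IEEE Trans. Aerosp. Electron. Syst.*, 34:817–823, 1998.

[17] R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8:229–256, 1992.

[18] T. Zrnic and E. Mazumdar. A note on zeroth-order optimization on the simplex. arXiv:2208.01185, 2022.
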